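# Reproducible PCA and loops of projections in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the absence of a spectral gap, principal subspaces computed from two independent samples may be far apart. A known remedy replaces the spectral projection by a continuous function of the Gram operator, which is no longer a projection. We ask how much stability is lost when the output must remain an orthogonal projection.

Consider data with bounded kurtosis, effective dimension $d$ and at most $s$ eigenvalues above a given threshold, and let the two analyses share a random seed. Up to logarithms, the minimax fluctuation in operator norm for samples of size $n$ is $(\sqrt d+(sd)^{1/3})/\sqrt n$. Keeping a projection is therefore free until $s$ reaches $\sqrt d$. When $s$ is of order $d$, stability requires $d^{4/3}$ observations, against $d$ for the modified projection and $d^2$ for ordinary PCA.

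The lower bound holds for Gaussian data. It rests on a quantitative obstruction to orienting a family of subspaces, proved in the appendix.

**MSC subject classifications:** 62H25, 62C20, 62G35, 47A55.
**Keywords and phrases:** Principal component analysis, spectral projectors, minimax rates, shared randomness, robust estimation.

## 1. Introduction

Let $X$ be a random vector in a separable real Hilbert space $\mathcal H$, and let $G=\mathbb E(XX^*)$ be its Gram operator. Principal component analysis (PCA) projects the data on the leading eigenvectors of an estimator $\widehat G$. When the eigenvalues near the cut are close together, this projection depends strongly on the sample.

Giulini [6] observed that many applications do not require an exact cut. Given thresholds $b<a$, it is enough to keep the directions with energy above $a$ and to discard those with energy below $b$. She proposed the representation $f(\widehat G)$, where $f$ rises continuously from $0$ at $b$ to $1$ at $a$, and $\widehat G$ is robust to heavy tails. Suppose that $\|G\|\le1$ and $\operatorname{Tr}G\le d$. With a smooth $f$ and the estimators of [1, 6, 17], the fluctuations are of order $\sqrt{d/n}$, whatever the gaps.

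However, $f(\widehat G)$ distorts lengths in the directions that it partly keeps. Can an orthogonal projection, with the same freedom between $b$ and $a$, be equally stable? A deterministic procedure cannot, because its rank has to jump somewhere. We therefore let the procedure use a random seed, drawn once and reused when the sample is replaced.

We find that, when at most $s$ eigenvalues exceed $b$, the best possible fluctuation is
$$\frac{\sqrt d+(sd)^{1/3}}{\sqrt n}$$
up to logarithms. For $s$ much larger than $\sqrt d$, no rule that selects empirical eigenvectors attains this rate, since such rules need $n\gtrsim s^2$.

The exponent comes from two competing methods. Suppose that $w$ eigenvalues lie near the cut. Cutting at a random threshold costs $(w+\sqrt d)/\sqrt n$. Selecting a subspace with a shared Gaussian sketch costs $\sqrt{sd/(wn)}$. The worst case is $w=(sd)^{1/3}$, and we prove that no other method does better there.

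Bounds for empirical spectral projections [12, 13] involve absolute or relative gaps. Gap-free guarantees such as those of [3] control what the output contains, but not whether two outputs agree. Wang [22] studies how the leading empirical eigenvector reacts to resampling. The shared seed comes from replicable learning [10], where the two outputs must be identical, and [23] proves lower bounds for rank one PCA in that sense. We require only that all principal angles be small, as in [6]. We have not found this minimax problem in the literature.

The lower bound uses the sign change of a real eigenvector around a degeneracy [8]. Qualitative obstructions to choosing projections between two spectral thresholds are known in index theory [15]. Here the obstruction has to be made quantitative, and it has to apply to random, discontinuous choices.

Section 2 contains perturbation bounds and Section 3 the statistical results. The appendix contains the geometric part of the lower bound.

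## 2. Perturbation bounds for two kinds of projections

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\mathtt{HS}}$ for the Hilbert–Schmidt norm and $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for eigenvalues. We use three standard facts about bounded self-adjoint operators.

- Weyl's inequality: $|\lambda_i(A)-\lambda_i(B)|\le\|A-B\|$.
- The Davis–Kahan inequality [4]: $\|\mathbf 1_{[t+g,\infty)}(A)\mathbf 1_{(-\infty,t]}(B)\|\le\|A-B\|/g$.
- If $\phi$ is smooth and $\phi'$ has compact support, then $\|\phi(A)-\phi(B)\|\le C_\phi\|A-B\|$ (see [2]).

The first proposition belongs to relative perturbation theory [14, 20]. We prove the version that we need. Put $\Pi_+(A)=\mathbf 1_{(0,\infty)}(A)$.

**Proposition 2.1.** *Let $A$ be bounded, self-adjoint and invertible.*

1. *If $B=A+|A|^{1/2}E|A|^{1/2}$ with $E=E^*$ and $\|E\|\le1/2$, then $\|B^{-1}\|\le2\|A^{-1}\|$ and $\|\Pi_+(B)-\Pi_+(A)\|\le\|E\|$.*
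2. *If $B=S^*AS$ with $\|S-I\|\le1/2$, then*
$$\|\Pi_+(B)-\Pi_+(A)\|\le C\|S-I\|\log\big(e\|A\|\|A^{-1}\|\big).$$

*Proof.* We use
$$\Pi_+(B)-\Pi_+(A)=\frac1{2\pi}\int_{\mathbb R}\big[(B-it)^{-1}-(A-it)^{-1}\big]\,dt.$$
In case 1, $B=|A|^{1/2}(\operatorname{sign}A+E)|A|^{1/2}$, which bounds $B^{-1}$. With $K_t=|A|^{1/2}(A-it)^{-1}$, the integrand is
$$-K_tE\big(I+|A|(A-it)^{-1}E\big)^{-1}K_t.$$
The factor between the two copies of $K_t$ has norm at most $2\|E\|$, and $\int\|K_tx\|^2dt=\int\|K_t^*x\|^2dt=\pi\|x\|^2$. The Cauchy–Schwarz inequality gives the claim.

In case 2, $B-A=B(I-S^{-1})+(S^*-I)A$. By the resolvent identity, the integrand has norm at most
$$C\|S-I\|\min\{1,\|A\|/|t|\}\min\{\|A^{-1}\|,1/|t|\},$$
and it remains to integrate. □

The next result concerns a variant of the randomized range finder [7]. Let $\Gamma$ be a $p\times q$ standard Gaussian matrix, with pseudo-inverse $\Gamma^\dagger$. By [7, Propositions 10.1–10.4], for fixed $S$ and $T$,
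$$\big(\mathbb E\|S\Gamma T\|^4\big)^{1/4}\le C\big(\|S\|\|T\|_{\mathtt{HS}}+\|S\|_{\mathtt{HS}}\|T\|\big),\tag{2.1}$$
and, when $|p-q|\ge10$,
$$\mathbb E\|\Gamma^\dagger\|_{\mathtt{HS}}^2=\frac{\min\{p,q\}}{|p-q|-1},\qquad\big(\mathbb E\|\Gamma^\dagger\|^4\big)^{1/4}\le\frac{C\sqrt{p+q}}{|p-q|}.\tag{2.2}$$

For $-I\le A\le I$ and a standard Gaussian matrix $\Omega$ with $k$ columns, let $Q_k(A)$ be the orthogonal projection on
$$V(A)=\big\{x:(I-A)x\in\operatorname{Im}\big((I+A)\Omega\big)\big\}.$$
Since $2x=(I-A)x+(I+A)x$,
$$\ker(I-A)\subset V(A)\subset\operatorname{Im}(I+A).\tag{2.3}$$

**Proposition 2.2.** *Let $0\le i_1\le i_2<i_3\le i_4$ satisfy $m:=i_3-i_2\ge20$ and $i_4-i_1\le5m$. Put $k=\lfloor(i_2+i_3)/2\rfloor$. Let $(A_t)_{0\le t\le1}$ be a $C^1$ path of symmetric matrices with $-I\le A_t\le I$ and*
$$\lambda_i(A_t)=1\ \ (i\le i_1),\qquad\lambda_i(A_t)=0\ \ (i_2<i\le i_3),\qquad\lambda_i(A_t)=-1\ \ (i>i_4).$$
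*Then, for a numerical constant $C$,*
$$\mathbb E\|Q_k(A_1)-Q_k(A_0)\|\le C\sqrt{i_4/m}\ \sup_t\|\dot A_t\|.$$

*Proof.* Fix $t$ and work in an eigenbasis of $A=A_t$. Write $\Omega_{(i,j]}$ for a block of rows. Define $\Theta(x,\xi)=(I-A)x-(I+A)\Omega\xi$, so that $V(A)$ is the first component of $\ker\Theta$.

We first check regularity. We have $\|\xi\|\le\|\Omega_{(0,i_3]}^\dagger\|\,\|(I+A)\Omega\xi\|$. Also $\Theta^*z=((I-A)z,-\Omega^*(I+A)z)$, and
$$\|z_{>i_2}\|\le\|\Theta^*z\|,\qquad\|z_{\le i_2}\|\le\|\Omega_{(0,i_2]}^\dagger\|\big(\|\Theta^*z\|+\|\Omega\|\|z_{>i_2}\|\big).$$
Thus the inverses of the least singular values of $(I+A_t)\Omega$ and $\Theta_t^*$ have expectations bounded uniformly in $t$. These singular values are Lipschitz in $t$, and a Lipschitz function with integrable inverse has no zero. Almost surely, both maps are therefore injective for every $t$, and $Q_t=Q_k(A_t)$ is $C^1$.

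If $(x,\xi)\in\ker\Theta$, then $\xi\in\mathcal N=\ker\Omega_{(0,i_1]}$ and $\|\Omega_{(i_1,i_3]}\xi\|\le\|x\|$. Given $\mathcal N$, the restriction of $\Omega_{(i_1,i_3]}$ to $\mathcal N$ is Gaussian of size $(i_3-i_1)\times(k-i_1)$. Hence $\xi=\Xi x$ for a linear map $\Xi$ of rank at most $5m$. By (2.1) and (2.2),
$$\big(\mathbb E\|\Xi\|^4\big)^{1/4}\le Cm^{-1/2},\qquad\mathbb E\|\Omega_{(0,i_4]}\Xi\|^2\le C.$$

If $x'\perp V(A)$, then $(x',0)=\Theta^*z$ for some $z$. Put $y=(I+A)z$, so that $z=(x'+y)/2$ and $\Omega^*y=0$. We have $y_i=0$ for $i>i_4$, $|y_i|\le|x_i'|$ for $i>i_2$, and
$$y_{(0,i_2]}=-\big(\Omega_{(i_2,i_4]}\Omega_{(0,i_2]}^\dagger\big)^*y_{(i_2,i_4]}.$$
Hence $y=Yx'$, where $Y$ has rank at most $5m$ and $\mathbb E\|Y\|^2\le Ci_4/m$.

Differentiating $\Theta_t(x_t,\xi_t)=0$ gives $\langle x',\dot x\rangle=\langle z,\dot A(x+\Omega\xi)\rangle$. Let $\Omega'$ be $\Omega$ with its first $i_4$ rows set to zero. Since $\|\dot Q\|=\|(I-Q)\dot QQ\|$,
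$$2\|\dot Q\|\le\|\dot A\|(1+\|Y\|)\big(1+\|\Omega_{(0,i_4]}\Xi\|\big)+\|\dot A\Omega'\Xi\|+\|Y^*\dot A\Omega'\Xi\|.$$
The matrix $\Omega'$ is independent of $(\Xi,Y)$. Moreover $\dot A$ has rank at most $2i_4$, because each $I+A_t$ has rank at most $i_4$. By (2.1), the last two terms have conditional expectation at most $C\|\dot A\|\|\Xi\|(\sqrt{i_4}+\sqrt m\,\|Y\|)$. Therefore $\mathbb E\|\dot Q\|\le C\sqrt{i_4/m}\,\|\dot A\|$, and we integrate in $t$. □

## 3. Statistical fluctuations of a principal subspace

Let $\mathcal H$ be infinite dimensional. Fix $0<b<a<1$ and $\kappa\ge3$. From now on, $c$ and $C$ are positive constants depending only on $a,b,\kappa$.

Consider integers $n\ge3$, $d\ge2$ and $1\le s\le d$. Let $\mathcal P(s,d)$ be the set of laws such that
$$\mathbb E\langle u,X\rangle^4\le\kappa\big(\mathbb E\langle u,X\rangle^2\big)^2\ \ (u\in\mathcal H),\qquad\|G\|\le1,\qquad\operatorname{Tr}G\le d,\qquad\lambda_{s+1}(G)\le b.$$
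The failure of a representation $P$ to keep and discard the required directions is measured by
$$\operatorname{err}(P,G)=\|(I-P)\mathbf 1_{[a,\infty)}(G)\|+\|P\,\mathbf 1_{[0,b]}(G)\|.$$

An estimator is a finite rank orthogonal projection $\widehat P$ that depends measurably on an i.i.d. sample $X_1,\dots,X_n$ and on an independent seed $\omega$. Let $\widehat P'$ be its value on an independent sample, with the same seed. Its risk is
$$\rho(\widehat P)=\sup_{\mathcal P(s,d)}\mathbb E\big[\operatorname{err}(\widehat P,G)+\|\widehat P-\widehat P'\|\big].$$
Our main result is the following.

**Proposition 3.1.** *Put $r_n=\min\big\{1,\big(\sqrt d+(sd)^{1/3}\big)/\sqrt n\big\}$. Then*
$$\frac{c\,r_n}{\log^2n}\le\inf_{\widehat P}\rho(\widehat P)\le C\,r_n\log^3n.$$
*The lower bound holds already for centered Gaussian laws on a subspace of dimension $d$.*

The two inequalities are proved in Propositions 3.4 and 3.5. We do not determine the exact power of the logarithm.

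We first show that the usual procedures do not suffice. For a self-adjoint $F$, let $D(F)$ be the largest distance from a point of its spectrum to $\{0,1\}$. This function is $1$-Lipschitz. If $N(0,A)\in\mathcal P(s,d)$ is carried by a given coordinate subspace with projection $\Pi$, set
$$\Phi(A)=\mathbb E_A\big[\Pi\widehat P\Pi\mid\omega\big].$$
Since $\|\widehat P-\Pi\widehat P\Pi\|\le2\operatorname{err}(\widehat P,A)$, Jensen's inequality gives, with $\rho=\rho(\widehat P)$,
$$\mathbb E\|\Pi\widehat P\Pi-\Phi(A)\|\le\rho,\qquad\mathbb E\,D(\Phi(A))\le2\rho.\tag{3.1}$$

**Proposition 3.2.** *An estimator that uses no seed has risk at least $1/2$. An estimator that is equivariant under orthogonal maps of $\mathcal H$, for each seed, has risk at least $1/12$ when $n\le cs^2$.*

*Proof.* Suppose that there is no seed and that $\rho<1/2$. Under $N(0,\lambda ee^*)$, with $e$ a unit vector, $\|\mathbb E\widehat P\|$ is continuous in $\lambda$. It is at most $\rho$ at $\lambda=b$ and at least $1-\rho$ at $\lambda=a$. It therefore equals $1/2$ somewhere, and there $\rho\ge D(\mathbb E\widehat P)=1/2$, a contradiction.

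For the second claim, let $G$ be diagonal on $\mathbb R^s$, with entries equally spaced from $a$ down to $b$. Equivariance under sign changes makes $\Phi(G)$ diagonal, with entries $m_i$. Exchanging two consecutive coordinates moves $G$ by at most $C/s$ in Hilbert–Schmidt norm. Pinsker's inequality then gives $|m_i-m_{i+1}|\le C\sqrt n/s\le1/3$. Consequently $(1-m_1)+m_s+D(\Phi(G))\ge1/3$ for every seed. The expectation of the left side is at most $4\rho$. □

For the upper bound, assume that $n\ge d$, and use the truncated estimator
$$\widehat G=\frac1n\sum_{i=1}^nx_ix_i^*,\qquad x_i=X_i\mathbf 1\{\|X_i\|^2\le\sqrt{nd}\}.$$
The operator $\mathbb E(\|X\|^2XX^*)$ has norm at most $\kappa d$ and trace at most $\kappa d^2$. In particular the bias of $\widehat G$ is at most $\kappa\sqrt{d/n}$.

We recall Bernstein's inequality for operators [16]. If the $Z_i$ are independent, centered and self-adjoint, with $\|Z_i\|\le U$ and $\|\sum\mathbb EZ_i^2\|\le v$, then for $t\ge\sqrt v+U$,
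$$\mathbb P\Big(\Big\|\sum Z_i\Big\|>t\Big)\le C\Big(1+v^{-1}\operatorname{Tr}\sum\mathbb EZ_i^2\Big)\exp\Big(-\frac{ct^2}{v+Ut}\Big).$$
Hence, for $\epsilon=C\sqrt{d/n}\,\log n$ with $C$ large enough,
$$\mathbb P\big(\|\widehat G-G\|>\epsilon/2\big)\le n^{-2},\qquad\|x_i\|^2/n\le\epsilon/2.\tag{3.2}$$
Put $\tau_0=(a+b)/2$.

**Proposition 3.3.** *Let $8\epsilon\le h\le1/2$, and suppose that $G$ has at most $w$ eigenvalues in $[\tau_0-2h,\tau_0+2h]$. If $\tau$ is uniform on $[\tau_0-h,\tau_0+h]$ and independent of the samples, then*
$$\mathbb E\big\|\Pi_+(\widehat G-\tau)-\Pi_+(\widehat G'-\tau)\big\|\le\frac{C\log n}h\Big(\frac w{\sqrt n}+\epsilon\Big).$$

*Proof.* The empirical eigenvalues may be biased by much more than their spacing. We therefore compare both projections with a deterministic one that accounts for this bias.

Let $V$ be the spectral subspace of $G$ for $[\tau_0-2h,\tau_0+2h]$, and write operators in blocks on $V\oplus V^\perp$. When $\|B-G\|\le\epsilon$, the block $B_{22}-\tau$ has an inverse of norm at most $2/h$, and we put
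$$T_\tau(B)=B_{11}-\tau-B_{12}(B_{22}-\tau)^{-1}B_{21}.$$
Otherwise put $T_\tau(B)=G_{11}-\tau$. In both cases $\|T_\tau(B)\|\le C$ and $\partial_\tau T_\tau(B)\le-I$.

Fix $\tau$ and unit vectors $u,v\in V$, and take $B=\widehat G-x_ix_i^*/n$. When $\|B-G\|\le\epsilon$, set $\tilde u=u-(B_{22}-\tau)^{-1}B_{21}u$, and define $\tilde v$ likewise. These vectors have norm at most $2$ and do not depend on $x_i$. Let $x_i^\perp$ be the component of $x_i$ in $V^\perp$. If $\|\widehat G-G\|\le\epsilon/2$, the Sherman–Morrison formula gives
$$\big\langle u,\big(T_\tau(\widehat G)-T_\tau(B)\big)v\big\rangle=\frac{\langle x_i,\tilde u\rangle\langle x_i,\tilde v\rangle}{n+\langle x_i^\perp,(B_{22}-\tau)^{-1}x_i^\perp\rangle},$$
and the denominator is at least $n/2$. The Efron–Stein inequality, the kurtosis bound and (3.2) yield
$$\operatorname{Var}\langle u,T_\tau(\widehat G)v\rangle\le C/n.\tag{3.3}$$

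Let $\overline T_\tau=\mathbb ET_\tau(\widehat G)$, with ordered eigenvalues $\mu_j(\tau)$, and put
$$q(\tau)=n^{-1/2}\sum_j|\mu_j(\tau)|^{-1},\qquad A_\tau=\overline T_\tau\oplus(G_{22}-\tau).$$
Suppose that $q(\tau)\le1$. Then $\|A_\tau^{-1}\|\le\sqrt n$. Applying (3.3) in an eigenbasis of $\overline T_\tau$ gives
$$\mathbb E\big\||\overline T_\tau|^{-1/2}\big(T_\tau(\widehat G)-\overline T_\tau\big)|\overline T_\tau|^{-1/2}\big\|_{\mathtt{HS}}\le Cq(\tau).$$
Outside an event of probability $Cq(\tau)+n^{-2}$, this norm is at most $1/2$ and $\|\widehat G-G\|\le\epsilon/2$. Part 1 of Proposition 2.1 then compares $A_\tau$ with $A'=T_\tau(\widehat G)\oplus(\widehat G_{22}-\tau)$. Moreover
$$\widehat G-\tau=S^*A'S,\qquad S=I+(\widehat G_{22}-\tau)^{-1}\widehat G_{21},\qquad\|S-I\|\le2\epsilon/h,$$
so part 2 compares $A'$ with $\widehat G-\tau$. For every $\tau$ we obtain
$$\mathbb E\|\Pi_+(\widehat G-\tau)-\Pi_+(A_\tau)\|\le C\min\{1,q(\tau)\}+C(\epsilon/h)\log n,$$
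the case $q(\tau)>1$ being trivial.

Each $\mu_j$ decreases at rate at least one, so $\{\tau:|\mu_j(\tau)|\le t\}$ has length at most $2t$. Therefore $\int\min\{1,q(\tau)\}\,d\tau\le Cw\log n/\sqrt n$. Average over $\tau$ and use the triangle inequality. □

We now combine the two kinds of projections. The choice between them must itself be stable, and for this we use correlated sampling as in [9].

**Proposition 3.4.** *There is an estimator with $\rho(\widehat P)\le Cr_n\log^3n$.*

*Proof.* Let $[b',a']$ be the middle third of $[b,a]$, and put
$$w=20\lceil(sd)^{1/3}\rceil,\qquad J=\lceil\log_2s\rceil,\qquad h=\frac{a-b}{6(8J+12)}.$$
We introduce labels $\ell$, each with a margin $\mu_\ell(B)$ that depends on the eigenvalues $\lambda_i$ of a nonnegative compact operator $B$. By convention $\lambda_0=+\infty$.

- A *thin* label is a pair $0\le i\le j\le s$ with $j-i\le w$. Its margin is $\min\{\lambda_i-\tau_0-2h,\ \tau_0-2h-\lambda_{j+1}\}$.
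- A *thick* label consists of $t\in\tau_0+8h\{-J,\dots,J\}$ and indices $0\le i_1\le i_2<i_3\le i_4\le s$, with $i_3-i_2>w$ and $i_4-i_1\le5(i_3-i_2)$. Its margin is
$$\min\{\lambda_{i_1}-t-10h,\ t+6h-\lambda_{i_2+1},\ \lambda_{i_3}-t+6h,\ t-10h-\lambda_{i_4+1}\}.$$

Margins are at most $1$ and are $1$-Lipschitz in $B$. The number $N$ of labels is polynomial in $s$.

If $\lambda_{s+1}\le b'$, some label has margin at least $2h$. To see this, let $\nu(t)$ count the eigenvalues above $t$, and put $m(t)=\nu(t-4h)-\nu(t+4h)$. If $m(\tau_0)\le w$, use the thin label $(\nu(\tau_0+4h),\nu(\tau_0-4h))$. Otherwise start from $t=\tau_0$, and move to $t\pm8h$ whenever this more than doubles $m$. Since $m\le s$, the process stops after fewer than $J$ moves. The final $t$, with indices $\nu(t+12h),\nu(t+4h),\nu(t-4h),\nu(t-12h)$, is a suitable thick label.

Put $\beta=h^{-1}\log(N+1)\le C\log^2(2s)$. We may assume that $n\ge d$ and $\beta\epsilon\le1/8$, since otherwise $\widehat P=0$ satisfies the claim. Define weights
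$$p_\ell(B)=\big(e^{\beta(\mu_\ell(B)-h)}-1\big)_+.$$
Their sum is at least $N$ when $\lambda_{s+1}\le b'$.

The seed has three independent parts:

- the threshold $\tau$ of Proposition 3.3;
- an infinite standard Gaussian array $\Omega$, with rows indexed by a fixed orthonormal basis of $\mathcal H$;
- a sequence of independent pairs $(\ell,y)$, uniform on the product of the set of labels with $[0,e^\beta]$.

If $\lambda_{s+1}(\widehat G)>b'$, output $0$. Otherwise select the first pair with $y<p_\ell(\widehat G)$. For a thin label, output $\Pi_+(\widehat G-\tau)$. For a thick label, output
$$Q_k\big(\phi((\widehat G-t)/h)\big),\qquad k=\lfloor(i_2+i_3)/2\rfloor,$$
using the first $k$ columns of $\Omega$. Here $\phi$ is smooth, odd and nondecreasing, equal to $0$ on $[-6,6]$ and to $1$ on $[10,\infty)$. The array $\Omega$ enters only through its projection on the span of the data, which is defined almost surely. Given both samples, we may thus work in finite dimension.

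Suppose that $\widehat G$ and $\widehat G'$ are within $\epsilon/2$ of $G$, which fails with probability at most $2n^{-2}$. By (2.3), the output lies between $\mathbf 1_{[a',\infty)}(\widehat G)$ and $\mathbf 1_{(b',\infty)}(\widehat G)$. The Davis–Kahan inequality gives $\operatorname{err}(\widehat P,G)\le C\epsilon$.

Since $\log(1+p_\ell)$ is $\beta$-Lipschitz, the two selected labels differ with conditional probability at most
$$\frac{\sum_\ell|p_\ell(\widehat G)-p_\ell(\widehat G')|}{\sum_\ell p_\ell(\widehat G)}\le4\beta\epsilon.$$
Suppose that they agree. The margin exceeds $h$ at $\widehat G$, so it is positive at $G$ and on the segment from $\widehat G$ to $\widehat G'$.

A thin label can then occur only if $G$ satisfies the hypothesis of Proposition 3.3, which bounds the contribution of this case. For a thick label, apply Proposition 2.2 to the image of the segment under $\phi((\cdot-t)/h)$, conditionally on the samples and the label. It gives $C\sqrt{s/w}\,\epsilon/h$. Altogether,
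$$\rho(\widehat P)\le C\Big(\beta\epsilon+\frac{\log n}h\Big(\frac w{\sqrt n}+\epsilon\Big)+\sqrt{\frac sw}\,\frac\epsilon h\Big)\le Cr_n\log^3n.\qquad\square$$

**Proposition 3.5.** *Put $t_n=\min\{1,(sd)^{1/3}n^{-1/2}(\log d)^{-2/3}\}$. Every estimator satisfies*
$$\rho(\widehat P)\ge c\min\{1,\sqrt{d/n}\}\qquad\text{and}\qquad\rho(\widehat P)\ge\frac{c\,t_n}{\log(e/t_n)}.$$

These inequalities imply the lower bound of Proposition 3.1: the first suffices when $n\le d$, and otherwise $\log d\le\log n$.

*Proof.* For $G=bI_d+(a-b)uu^*$ we have $\|\widehat P-uu^*\|\le\operatorname{err}(\widehat P,G)$. The first inequality is thus the classical lower bound $c\min\{1,\sqrt{d/n}\}$ for estimating $uu^*$ in a Gaussian spiked model (see [21]). It implies the second when $s\le C_1\sqrt{d\log d}$. We assume from now on that $s>C_1\sqrt{d\log d}$, with $C_1$ large, and that $\rho=\rho(\widehat P)\le e^{-2}$.

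*The family of laws.* Let $c_0$ be the constant of Proposition A.1, and set
$$L=c_1(sd)^{1/3}(\log d)^{-1/6},\quad w=\big\lceil L\sqrt{(\log d)/c_0}\,\big\rceil,\quad K_+=\lceil s/4\rceil,\quad K_-=d-K_+-w.$$
Choose $c_1$ small and then $C_1$ large. This ensures that
$$w\le s/8,\qquad L^2\log L\le c_0w^2,\qquad wL^2\le c_0K_+K_-,$$
and makes $\sqrt d/L$ smaller than any prescribed constant.

Let $\mathcal O$ be the orbit of matrices defined in the appendix, with $\lambda_+=(1+a)/2$ and $\lambda_-=b/2$. Let $\mathcal U$ be its open $2\eta$-neighborhood in operator norm, where $\eta=\min\{b,1-a\}/8$. Every $A\in\mathcal U$ satisfies $A\ge bI_d/4$ and $N(0,A)\in\mathcal P(s,d)$. The function $\Phi$ is smooth on $\mathcal U$, and we extend it by zero.

*The derivative of $\Phi$ in a random direction.* Let $(H_\alpha)$ be an orthonormal basis of the symmetric $d\times d$ matrices, and let $W=\sum g_\alpha H_\alpha$ be standard Gaussian. We claim that
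$$\mathbb E\|d\Phi(A)[W]\|\le C\sqrt{n\log d}\ \rho\log(1/\rho),\qquad A\in\mathcal U.\tag{3.4}$$

Let $S_H$ be the score of the sample in direction $H$. It is a Gaussian polynomial of degree two, linear in $H$, and $\mathbb ES_H^2\le Cn\|H\|_{\mathtt{HS}}^2$. With $Z=\Pi\widehat P\Pi-\Phi(A)$, we have
$$B_\alpha:=d\Phi(A)[H_\alpha]=\mathbb E[ZS_{H_\alpha}\mid\omega].$$
For vectors with $\sum\|v_\alpha\|^2=1$ and $q\ge2$, hypercontractivity [11, Theorem 5.10] bounds the $L^q$ norm of $\sum S_{H_\alpha}v_\alpha$ by $Cq\sqrt n$. As $\|Z\|\le1$, Hölder's inequality gives, for every unit vector $x$,
$$\sum_\alpha\langle v_\alpha,B_\alpha x\rangle\le Cq\sqrt n\ \mathbb E\big[\|Z\|\mid\omega\big]^{1-1/q}.$$
The supremum of the left side is $\|\sum B_\alpha^2\|^{1/2}$. Moreover $\mathbb E_W\|\sum g_\alpha B_\alpha\|\le\sqrt{2\log(2d)}\,\|\sum B_\alpha^2\|^{1/2}$ by [19, Theorem 4.1.1]. Averaging over the seed with (3.1), and taking $q=\log(1/\rho)$, proves (3.4).

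*Reduction to rank $w$.* Choose a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[b,a]$ and supported in $[3b/4,(1+3a)/4]$. Put $\chi=(1-\psi^2)\mathbf 1_{[a,\infty)}$.

For a projection $P$, let $P_0=\mathbf 1_{[a,\infty)}(A)+\mathbf 1_{(b,a)}(A)P\,\mathbf 1_{(b,a)}(A)$. Then $\|P-P_0\|\le2\operatorname{err}(P,A)$ and $P_0=\chi(A)+\psi(A)P_0\psi(A)$. Consequently $R_0(A)=\psi(A)\Phi(A)\psi(A)$ satisfies
$$\mathbb E\|\Phi(A)-\chi(A)-R_0(A)\|\le4\rho,\qquad A\in\mathcal U.\tag{3.5}$$
Everywhere, $R_0$ has norm at most $1$ and rank at most $w$.

*Smoothing.* Put $\sigma=2/L$ and
$$R(A)=\mathbb E_WR_0(A+\sigma W),\qquad M(A)=\chi(A)+R(A).$$
We have $dR(A)[H]=\sigma^{-1}\mathbb E_W[R_0(A+\sigma W)\langle W,H\rangle]$. This gives hypothesis (i) of Proposition A.1, as $L$ is large, and hypothesis (ii) by Bessel's inequality. If $G\in\mathcal O$ and $\psi(G)x=0$, then
$$\|R(G)x\|\le\mathbb E\|\psi(G+\sigma W)-\psi(G)\|\,\|x\|\le C\sigma\sqrt d\,\|x\|,$$
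which gives (iii). The proposition applies for each seed. For $G$ uniform on $\mathcal O$, we conclude that
$$\mathbb E\,D(M(G))\ge1/20.\tag{3.6}$$

*Comparison with the risk.* Let $W'$ be an independent copy of $W$. Following Maurey and Pisier [18], put $Y_\theta=G+\sigma(W\cos\theta+W'\sin\theta)$. Outside an event of probability $C\sigma\sqrt d$, this path stays in $\mathcal U$. Its velocity is independent of $Y_\theta$ and has the law of $\sigma W$. By (3.4),
$$\mathbb E\|\Phi(Y_0)-\Phi(Y_{\pi/2})\|\le C\sigma\sqrt d+C\sigma\sqrt{n\log d}\ \rho\log(1/\rho).$$
On the other hand,
$$D(M(G))\le D(\Phi(Y_{\pi/2}))+\mathbb E_W\|\chi(G)+R_0(Y_0)-\Phi(Y_{\pi/2})\|.$$
Combine these bounds with (3.1), (3.5), (3.6) and $\mathbb E\|\chi(G)-\chi(Y_0)\|\le C\sigma\sqrt d$. We get
$$1/20\le C\big(\rho+\sigma\sqrt d+\sigma\sqrt{n\log d}\ \rho\log(1/\rho)\big).$$
The middle term is absorbed by the choice of $C_1$. Hence $\rho\log(1/\rho)\ge ct_n$, and the second inequality follows. □

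*Remark* 3.1. If the output need not be a projection, a smooth version of Giulini's $f(\widehat G)$ has risk at most $C\epsilon$, by (3.2). Proposition 3.3, with $w=s$ and $h=(a-b)/6$, bounds the risk of ordinary PCA at a random threshold. With the lower bounds above, the sample sizes needed for a small constant risk are as follows, up to logarithms.

| Output | Sample size | Case $s=d$ |
|---|---|---|
| Modified projection $f(\widehat G)$ | $d$ | $d$ |
| Best orthogonal projection | $d+(sd)^{2/3}$ | $d^{4/3}$ |
| Best projection equivariant for each seed | $d+s^2$ | $d^2$ |

## Appendix A: Loops of orthogonal projections

Let $0<\lambda_-<\lambda_+<1$ and $d=K_++w+K_-$, with $1\le w\le\min\{K_+,K_-\}$. Let $\Lambda=\operatorname{diag}(\lambda_p)$ have $K_+$ entries equal to $\lambda_+$, $K_-$ entries equal to $\lambda_-$, and $w$ entries dividing $[\lambda_-,\lambda_+]$ into equal parts. Let $\mathcal O$ be its orbit under the orthogonal group, and put $G=O\Lambda O^*$, with $O$ Haar distributed.

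Write $U_{pq}(\theta)$ for the rotation in the coordinate plane $(p,q)$. The path
$$\ell_{pq}(\theta)=OU_{pq}(\theta)\Lambda U_{pq}(\theta)^*O^*,\qquad0\le\theta\le\pi,$$
is a loop based at $G$.

**Lemma A.1.** *There is a Lipschitz map $\zeta$ from the unit disc to $SO(3)$ with the following property. If $\zeta$ acts on the coordinates $p,q,r$, the boundary of $y\mapsto O\zeta(y)\Lambda\zeta(y)^*O^*$ runs once through each of $\ell_{pq},\ell_{qr},\ell_{pr}$, in some direction.*

*Proof.* Follow $U_{12}(\theta)$ and then $U_{12}(\pi)U_{23}(\theta)=U_{23}(-\theta)U_{12}(\pi)$, for $0\le\theta\le\pi$. This path ends at $U_{13}(\pi)=U_{13}(-\pi)$. It can be closed along $U_{13}$ in two ways, which differ by a full turn. Since a full turn generates $\pi_1(SO(3))=\mathbb Z/2$, one of the two loops bounds a Lipschitz disc. Its image is as stated, because $U_{12}(\pi)$ commutes with diagonal matrices. □

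**Lemma A.2.** *Let $g$ be $C_0L$-Lipschitz on the unit disc, with $L\ge2$. If its oscillation is at least $1/10$, then $\int|\nabla g|^2\ge c/\log L$, where $c>0$ depends only on $C_0$.*

*Proof.* By [5, Lemma 7.16], the distance from $g(y)$ to the mean of $g$ is at most $C\int|\nabla g(y')|\,|y-y'|^{-1}dy'$. Split the integral at a small multiple of $1/L$. Using the Lipschitz bound inside and the Cauchy–Schwarz inequality outside, the oscillation is at most $1/20+C\sqrt{\log L}\,\|\nabla g\|_{L^2}$. □

**Proposition A.1.** *There is a numerical constant $c_0\in(0,1)$ with the following property. Let $\chi$ be continuous, with $\chi(\lambda_+)=1$ and $\chi(\lambda_-)=0$. Let $R$ be a $C^1$ map from symmetric matrices to symmetric matrices, and put $M(A)=\chi(A)+R(A)$. Assume that, for some $L\ge2$:*

*(i) $\|M(A)-M(B)\|\le L\|A-B\|_{\mathtt{HS}}$ for all $A,B$;*

*(ii) $\sum_\alpha\|dR(A)[H_\alpha]\|_{\mathtt{HS}}^2\le wL^2$ for all $A$, where $(H_\alpha)$ is an orthonormal basis;*

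*(iii) $\|R(A)x\|\le\|x\|/40$ whenever $A\in\mathcal O$ and $x$ lies in the sum of its eigenspaces for $\lambda_+$ and $\lambda_-$.*

*If $L^2\log L\le c_0w^2$ and $wL^2\le c_0K_+K_-$, then $\mathbb P\big(D(M(G))\ge1/10\big)\ge1/2$.*

*Proof.* Choose an index $u$ uniformly among the entries equal to $\lambda_+$, and an index $v$ among those equal to $\lambda_-$. We will compute in two ways whether an orientation is preserved along $\ell_{uv}$.

*A gradient bound.* The function $F(O)=D(M(O\Lambda O^*))$ is Lipschitz. Let $\partial_{pq}F$ be its derivative along $OU_{pq}(\theta)$. The velocities $\dot\ell_{pq}(0)$ are orthogonal, with Hilbert–Schmidt norms $\sqrt2|\lambda_p-\lambda_q|$. By (i), there are numbers $\gamma_{pq}\ge0$ such that
$$\mathbb E(\partial_{pq}F)^2=(\lambda_p-\lambda_q)^2\gamma_{pq},\qquad\sum_{p<q}\gamma_{pq}\le2L^2.\tag{A.1}$$

Call a triple of indices *bad* if $y\mapsto F(O\zeta(y))$, with $\zeta$ acting on this triple, has oscillation at least $1/10$. Each $O\zeta(y)$ is Haar distributed. The chain rule, Lemma A.2 and Markov's inequality give
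$$\mathbb P(\text{the triple is bad})\le C\log L\sum_{\{p,q\}\text{ in the triple}}(\lambda_p-\lambda_q)^2\gamma_{pq}.\tag{A.2}$$

*A random triangulation.* Number $u$, the $w$ intermediate indices and $v$ as $0,1,\dots,w+1$, by decreasing eigenvalue. Starting from $\{0,w+1\}$, insert the other points in uniformly random order, as in quicksort. Each new point forms a triangle with its two current neighbors. This triangulates the polygon $0,1,\dots,w+1$, and each edge belongs to at most two triangles.

A pair is an edge exactly when both its ends are inserted before all points between them. There are three cases.

- An intermediate pair $p<q$ is an edge with probability $2/((q-p)(q-p+1))$.
- A given index with eigenvalue $\lambda_+$ is joined to the intermediate point $q$ with probability $1/(K_+q)$. The case of $\lambda_-$ is symmetric.
- Two given indices with eigenvalues $\lambda_+$ and $\lambda_-$ are joined with probability $1/(K_+K_-)$.

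In each case, the probability times the squared difference of the eigenvalues is at most $2/w^2$. By (A.1) and (A.2), some triangle is bad with probability at most $CL^2\log L/w^2\le1/4$.

*The variation of $R$.* By (ii), Haar invariance and the orthogonality of the velocities, for each $\theta$,
$$\mathbb E\Big\|\frac d{d\theta}R(\ell_{uv}(\theta))\Big\|_{\mathtt{HS}}^2\le\frac{2wL^2}{K_+K_-}\le2c_0.$$
Hence, with probability at least $3/4$,
$$\sup_\theta\|R(\ell_{uv}(\theta))-R(G)\|\le1/10.\tag{A.3}$$

It remains to show that $D(M(G))<1/10$ is impossible when (A.3) holds and no triangle is bad. Suppose that all three hold. Over the open set $\{A:D(M(A))<1/2\}$, the ranges of $\Pi_+(M(A)-1/2)$ form a real vector bundle. For a loop $\ell$ in this set, let $o(\ell)\in\mathbb Z/2$ record whether transport along $\ell$ reverses orientation.

*First computation.* Each loop $\ell_{p,p+1}$ lies in the Hilbert–Schmidt ball of radius $\sqrt2/w$ about $G$. By (i), $D\circ M<1/2$ on this ball, so $o(\ell_{p,p+1})=0$. For each triangle, $D\circ M<1/5$ on the disc of Lemma A.1, so
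$$o(\ell_{pq})+o(\ell_{qr})+o(\ell_{pr})=0.$$
Summing over the triangulation gives $o(\ell_{uv})=0$.

*Second computation.* Let $\Pi'$ be the projection on the orthogonal complement of the plane spanned by $Oe_u$ and $Oe_v$, and put
$$M_\theta=\chi(\ell_{uv}(\theta))+\Pi'R(G)\Pi'.$$
By (iii), $\|M_0-M(G)\|\le1/20$. With (A.3), this gives $\|M_\theta-M(\ell_{uv}(\theta))\|\le3/20$.

The matrix $M_\theta$ is the direct sum of a constant matrix and the projection on a line that turns by the angle $\theta$ in this plane. Hence $D(M_\theta)=D(M_0)\le3/20$, and the linear homotopy from $M_\theta$ to $M(\ell_{uv}(\theta))$ never has the eigenvalue $1/2$. Along $\ell_{uv}$, the bundle is therefore isomorphic to the sum of a trivial bundle and the Möbius bundle. Thus $o(\ell_{uv})=1$, a contradiction. □

## References

[1] Abdalla, P. and Zhivotovskiy, N. (2022). *Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails*. arXiv:2205.08494.

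[2] Aleksandrov, A. and Peller, V. (2016). *Operator Lipschitz functions*. arXiv:1611.01593.

[3] Allen-Zhu, Z. and Li, Y. (2017). *First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate*. FOCS, 487–492.

[4] Davis, C. and Kahan, W. M. (1970). *The rotation of eigenvectors by a perturbation. III*. SIAM J. Numer. Anal., 7:1–46.

[5] Gilbarg, D. and Trudinger, N. (1983). *Elliptic Partial Differential Equations of Second Order*. Springer.

[6] Giulini, I. (2017). *Robust PCA and pairs of projections in a Hilbert space*. Electron. J. Stat., 11:3903–3926.

[7] Halko, N., Martinsson, P.-G. and Tropp, J. (2011). *Finding structure with randomness*. SIAM Review, 53:217–288.

[8] Herzberg, G. and Longuet-Higgins, H. C. (1963). *Intersection of potential energy surfaces in polyatomic molecules*. Discuss. Faraday Soc., 35:77–82.

[9] Holenstein, T. (2009). *Parallel repetition: simplification and the no-signaling case*. Theory of Computing, 5:141–172.

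[10] Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). *Reproducibility in learning*. STOC.

[11] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[12] Jirak, M. and Wahl, M. (2020). *Perturbation bounds for eigenspaces under a relative gap condition*. Proc. Amer. Math. Soc., 148:479–494.

[13] Koltchinskii, V. and Lounici, K. (2017). *Normal approximation and concentration of spectral projectors of sample covariance*. Ann. Statist., 45:121–157.

[14] Li, R.-C. (1998). *Relative perturbation theory: II. Eigenspace and singular subspace variations*. SIAM J. Matrix Anal. Appl., 20:471–492.

[15] Melrose, R. and Piazza, P. (1997). *Families of Dirac operators, boundaries and the b-calculus*. J. Differential Geom., 46:99–180.

[16] Minsker, S. (2017). *On some extensions of Bernstein's inequality for self-adjoint operators*. Statist. Probab. Lett., 127:111–119.

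[17] Oliveira, R. I. and Rico, Z. F. (2022). *Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails*. arXiv:2209.13485.

[18] Pisier, G. (1986). *Probabilistic methods in the geometry of Banach spaces*. Lecture Notes in Math., 1206:167–241.

[19] Tropp, J. (2015). *An introduction to matrix concentration inequalities*. Found. Trends Mach. Learn., 8:1–230.

[20] Veselić, K. and Slapničar, I. (1993). *Floating-point perturbations of Hermitian matrices*. Linear Algebra Appl., 195:81–116.

[21] Vu, V. Q. and Lei, J. (2012). *Minimax rates of estimation for sparse PCA in high dimensions*. AISTATS.

[22] Wang, H. (2022). *Resampling sensitivity of high-dimensional PCA*. arXiv:2212.14531.

[23] *Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities*. Preprint, arXiv:2612.46744.
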